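\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\TI}{\mathcal{T}_{\rm ICQ}}
\newcommand{\TB}{\mathcal{T}_{\rm BCQ}}

\title{Check the Sign: A Short Proof of the Performance Bound\\
for Implicit Constraint Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit Constraint Q-learning (ICQ) learns from a fixed dataset by replacing the maximum in the Bellman backup with a softmax average weighted by the behavior policy.
Its main guarantee, due to Yang et al., bounds the distance from the iterates to the optimal action-value function of the batch and asserts exponential decay of the error in the inverse temperature.
The existing proof sorts the actions and splits a ratio of exponential sums into separate fractions.
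In this paper, we derive the guarantee from the sign of a single sum, in which the softmax weights cancel the exponentials.
The argument needs no ordering of the actions and no bound on the iterates.
Moreover, it gives the best possible constant and an exponential rate whose exponent does not depend on the temperature.
We also prove the two auxiliary theorems on ICQ in a few lines each.
\end{abstract}

\section{Introduction}
Offline reinforcement learning (RL) seeks a good policy using only logged experience.
Its central difficulty is extrapolation error: mistakes in the values of unseen state-action pairs spread to the seen ones through the Bellman backup~\cite{fujimoto}.
Implicit Constraint Q-learning (ICQ), introduced by Yang et al.~\cite{yang} for multi-agent tasks, avoids this by averaging over seen actions only.

However, a softmax backup need not be a contraction~\cite{asadi}, so its accuracy requires a separate argument.
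The main theorem of~\cite{yang}, their Theorem~2, provides it.
The iterates are asymptotically at most the optimal value $Q^*$, they fall below it by at most an explicit amount, and their distance from the batch-constrained Q-learning (BCQ) iterates is exponentially small at low temperature.
The proof adapts that of Song et al.~\cite{song} and works with the sorted action gaps of the ICQ iterates.

We give a simpler proof based on one observation: \emph{to show that a weighted average is at most $g$, it suffices to check the sign of an unnormalized sum}.
Each action contributes at most a fixed multiple of its behavior probability to this sum, and one good action offsets all the others.
The explicit bound and the exponential rate then follow by substituting values for $g$.
The only outside fact we use is the standard convergence theory of discounted value iteration.
Our theorems are numbered as in~\cite{yang}, and the complete proof of the main one is in Appendix~\ref{app:main}.

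\section{Background}
\textbf{Notation.}
The batch defines a finite Markov decision process with transition kernel $P$, discount $\gamma\in(0,1)$ and rewards $|r|\le R_{\max}$.
Put $Q_{\max}=R_{\max}/(1-\gamma)$.
A state $\tau$ has a nonempty set $A_\tau$ of seen actions, on which the behavior policy $\mu(\cdot\mid\tau)$ is a positive probability distribution.
All action-value functions are defined on the seen pairs, and inequalities between them hold pointwise.
Let $m=\max_\tau|A_\tau|$ and $p=\min_{\tau,a}\mu(a\mid\tau)$.

\medskip\noindent
\textbf{The BCQ and ICQ operators.}
For a temperature $\alpha>0$, let $\pi_Q(a\mid\tau)$ be the probability distribution proportional to $\mu(a\mid\tau)e^{Q(\tau,a)/\alpha}$.
With $\tau'\sim P(\cdot\mid\tau,a)$, define
\begin{align}
\TB Q(\tau,a)&=r(\tau,a)+\gamma\,\mathbb{E}_{\tau'}\max_{a'\in A_{\tau'}}Q(\tau',a'),\\
\TI Q(\tau,a)&=r(\tau,a)+\gamma\,\mathbb{E}_{\tau'}\sum_{a'\in A_{\tau'}}\pi_Q(a'\mid\tau')\,Q(\tau',a').
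\end{align}
The operator $\TB$ is monotone and is a $\gamma$-contraction in the maximum norm.
Its iterates converge to its fixed point $Q^*$, and $|Q^*|\le Q_{\max}$.
The two operators coincide when $m=1$, so we assume $m\ge2$. In particular, $p<1$.

\medskip\noindent
\textbf{Action gaps.}
For an action-value function $U$, write
\begin{equation}
\delta_U(\tau,a)=\max_{a'}U(\tau,a')-U(\tau,a),
\qquad
\Phi_\alpha(U)=\max_{\tau,a}\ \delta_U(\tau,a)\,e^{-\delta_U(\tau,a)/\alpha}.
\end{equation}
The function $\Phi_\alpha$ is continuous in $U$.
If $\Delta(U)$ denotes the smallest positive gap, with $\Delta(U)=\infty$ when there is none, then
\begin{equation}\label{eq:phi}
\Phi_\alpha(U)\le 2\|U\|_\infty\,e^{-\Delta(U)/\alpha}.
\end{equation}

\section{Analysis of Extrapolation Error}
We begin with the estimate that motivates ICQ. This is the only result that involves unseen pairs.
In a deterministic environment, Yang et al.\ describe the evaluation errors $\bm\epsilon_{\rm s}$ and $\bm\epsilon_{\rm u}$ on seen and unseen pairs by
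\begin{equation}\label{eq:system}
\begin{bmatrix}\bm\epsilon_{\rm s}\\ \bm\epsilon_{\rm u}\end{bmatrix}
=\gamma\begin{bmatrix}P^\pi_{\rm s,s}&P^\pi_{\rm s,u}\\ P^\pi_{\rm u,s}&P^\pi_{\rm u,u}\end{bmatrix}
\begin{bmatrix}\bm\epsilon_{\rm s}\\ \bm\epsilon_{\rm u}\end{bmatrix}
+\begin{bmatrix}\bm 0\\ \bm\epsilon_{\rm b}\end{bmatrix},
\end{equation}
where the matrix is stochastic and $\bm\epsilon_{\rm b}$ is the extrapolation error.

\begin{theorem}[\cite{yang}]\label{thm:error}
Every solution of Equation~\ref{eq:system} satisfies
\begin{equation}
\|\bm\epsilon_{\rm s}\|_\infty\le
\frac{\gamma\|P^\pi_{\rm s,u}\|_\infty}{(1-\gamma)(1-\gamma\|P^\pi_{\rm s,s}\|_\infty)}\,\|\bm\epsilon_{\rm b}\|_\infty .
\end{equation}
\end{theorem}

The original proof inverts a block matrix. Appendix~\ref{app:error} shows that taking norms twice is enough.

\section{Sign-Test Approach for ICQ}
In this section, we explain the idea, state the main theorem, and test the statement on two small examples.
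We then turn to the multi-agent decomposition.

\subsection{The Sign Test}
Fix a state, and let $x_a$ be the amount by which the value of action $a$ falls short of a chosen level.
The ICQ weights are proportional to $\mu_a e^{-x_a/\alpha}$.
Hence the average shortfall is at most a number $g\ge0$ exactly when
\[
\sum_a\mu_a\,e^{-x_a/\alpha}(x_a-g)\le0 .
\]
An action $b$ that reaches the level contributes at most $-\mu_b g$.
If $x_a-g\le\kappa g\,e^{x_a/\alpha}$ for every $a$, the exponentials cancel, and the remaining actions contribute at most $(1-\mu_b)\kappa g$ in total.
The test therefore succeeds whenever the behavior policy plays $b$ with odds at least $\kappa$.

\medskip\noindent
\textbf{Comparison with previous proofs.}
The argument of~\cite{song,yang} bounds the iterates, sorts their values, and applies the inequality
$\sum_i u_i/(1+\sum_i v_i)\le\sum_i u_i/(1+v_i)$.
It then estimates each fraction and compares the two iterations by induction.
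A further calculation, starting at the first nonzero gap, gives the exponential expression.
Here one lemma produces the error recursion for both estimates.
Since we set the level using $Q^*$ or a BCQ iterate, the shortfalls are controlled by gaps that do not depend on $\alpha$.
We keep two small steps from~\cite{song}: the monotonicity argument for the upper bound, and a scalar comparison split at $x=1$, which accounts for the two entries of the maximum in the stated constant.

\subsection{Theoretical Analysis}
The constant $C$ of~\cite{yang} is a lower bound on the ratios $\mu(a_{[1]}\mid\tau)/\mu(a\mid\tau)$ for $a\ne a_{[1]}$.
The action $a_{[1]}$ is the expert action in their statement and the greedy action of the current iterate in their proof.
The following formulation allows either choice.

\begin{theorem}[Main theorem]\label{thm:main}
Let $Q_0$ be arbitrary, $Q_k=\TI^kQ_0$ and $U_k=\TB^kQ_0$.
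Let $C>0$ be such that, for every $k$ and $\tau$, some maximizer $b$ of $Q^*(\tau,\cdot)$ or of $Q_k(\tau,\cdot)$ satisfies $\mu(b\mid\tau)\ge C\mu(a\mid\tau)$ for all $a\ne b$.
Then the following hold at every seen pair.
\begin{enumerate}
\item[(i)] $\limsup_{k\to\infty}Q_k\le Q^*$.
\item[(ii)] $\displaystyle\liminf_{k\to\infty}Q_k\ge Q^*-\frac{\gamma(m-1)}{1-\gamma}\,B$, where
\[
B=\max\left\{\frac{1}{(\alpha^{-1}+1)C+1},\ \frac{2Q_{\max}}{1+C\exp(\alpha^{-1})}\right\}.
\]
\item[(iii)] With $K=p^{-1/(1-\gamma)}$,
\[
0\le U_k-Q_k\le K\sum_{j=0}^{k-1}\gamma^{k-j}\,\Phi_\alpha(U_j),
\qquad
\limsup_{k\to\infty}\,(U_k-Q_k)\le\frac{\gamma K}{1-\gamma}\,\Phi_\alpha(Q^*).
\]
\end{enumerate}
\end{theorem}

None of $K$, $U_j$ and $Q^*$ depends on $\alpha$.
By Equation~\ref{eq:phi}, part~(iii) therefore gives exponential decay in $1/\alpha$ for each $k$ and also in the limit $k\to\infty$, even when actions are tied.
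The exponential expression in the proof of~\cite{yang} involves the gaps of the ICQ iterates, which themselves vary with $\alpha$.
We recover that expression as well at the end of Appendix~\ref{app:main}.

Two points of interpretation deserve mention.
The bound in~\cite{yang} is written with $|A_\tau|$, and this must mean its maximum $m$ over states.
Also, the exponential decay cannot be uniform in $k$.
The examples in Section~\ref{sec:toy} justify both points, and show that the constant produced by the sign test is exact.

\begin{remark}\label{rem:sharp}
Suppose that $\delta_{Q^*}\le D$, and that each state has an optimal action $b$ with $\mu(b\mid\tau)\ge\kappa(1-\mu(b\mid\tau))$, where $\kappa>0$. Then
\begin{equation}\label{eq:sharp}
\limsup_{k\to\infty}\,(Q^*-Q_k)\le\frac{\gamma}{1-\gamma}\,\max_{0\le x\le D}\frac{x}{1+\kappa e^{x/\alpha}},
\end{equation}
and for all $\alpha,\gamma,\kappa,D$ and $m\ge2$ there is an instance with equality.
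\end{remark}

\subsection{Toy Examples}\label{sec:toy}
\textbf{The constant.}
A state $\tau_1$ has $m$ actions, all returning to $\tau_1$.
One has reward $0$ and behavior probability $\kappa/(1+\kappa)$, and the others have reward $-x\le0$.
A second state $\tau_0$ has a single action, which has reward $0$ and leads to $\tau_1$.
Here $Q^*=r$. Starting from $Q_0=r$, we obtain $Q_k=r-d_k$, where
\begin{equation}\label{eq:toy}
d_{k+1}=\gamma\Big(d_k+\frac{x}{1+\kappa e^{x/\alpha}}\Big),
\qquad
d_k\to\frac{\gamma}{1-\gamma}\cdot\frac{x}{1+\kappa e^{x/\alpha}}.
\end{equation}
For $x>0$ the limiting error at $\tau_0$ is positive although $|A_{\tau_0}|-1=0$.
Thus (ii) would be false with the action count of the current state in place of $m$.

\medskip\noindent
\textbf{The rate.}
Let all rewards be zero.
The only action at $\tau_0$ leads to $\tau_1$, where two actions of equal behavior probability lead to absorbing single-action states $z_0$ and $z_1$.
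Set $Q_0=1$ at $z_1$ and at the action leading to it, and $Q_0=0$ elsewhere.
Both iterations give the values $0$ and $\gamma^k$ at $\tau_1$, so at $\tau_0$ we have
$U_{k+1}-Q_{k+1}=\gamma^{k+1}/(1+e^{\gamma^k/\alpha})$.
When $\alpha=\gamma^k$, this equals $\gamma\alpha/(1+e)$.
Hence $\sup_k\|U_k-Q_k\|_\infty$ need not be exponentially small.

\subsection{Extension to Multi-Agent Tasks}
The last result of~\cite{yang} separates the joint policy objective into one objective per agent.
We state explicitly the factorization of the behavior policy, which their proof also uses.

\begin{theorem}[\cite{yang}]\label{thm:multi}
Suppose that $\bm\mu=\prod_i\mu^i(a^i\mid\tau^i)$, $\bm\pi=\prod_i\pi^i(a^i\mid\tau^i)$ and
$Q(\bm\tau,\bm a)=\sum_iw^i(\bm\tau)Q^i(\tau^i,a^i)+c(\bm\tau)$.
Then, at every joint history $\bm\tau$,
\begin{equation}\label{eq:multi}
\mathbb{E}_{\bm a\sim\bm\mu}\Big[\frac{e^{Q/\alpha}}{Z}\log\bm\pi\Big]
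=\sum_i\mathbb{E}_{a^i\sim\mu^i}\Big[\frac{e^{w^iQ^i/\alpha}}{Z^i}\log\pi^i\Big],
\end{equation}
where $Z=\mathbb{E}_{\bm\mu}e^{Q/\alpha}$ and $Z^i=\mathbb{E}_{\mu^i}e^{w^iQ^i/\alpha}$.
In particular, the two objectives have the same maximizers after averaging over the histories in the batch.
\end{theorem}

\section{Related Work}
The closest earlier work falls into two groups: analyses of softmax backups, and optimization of ratios.

\medskip\noindent
\textbf{Softmax Backups.}
Theorem~\ref{thm:main} is due to Yang et al.~\cite{yang}, apart from the explicit form of (iii), and its unweighted version is due to Song et al.~\cite{song}.
We know of no other proof of the full statement.
Short arguments exist for bounds that are linear in $\alpha$.
O'Donoghue et al.~\cite{odonoghue} use the function $xe^{-x/\alpha}$, which we borrow in $\Phi_\alpha$, and Pan et al.~\cite{pan} bound the one-step loss by $\alpha\log m$.
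The preliminary estimate in our proof of (iii) is the weighted form of the latter bound.
These bounds give neither the constant in (ii) nor an exponential rate.
Lu et al.~\cite{lu} obtain an exponential rate, governed by the optimal action gap, for the solution of an unweighted average-reward softmax equation.
They assume irreducibility and a uniform identification condition, whereas we treat discounted iterates that need not converge.

\medskip\noindent
\textbf{Fractional Programming.}
Replacing a bound on a ratio by a sign condition is a classical device~\cite{dinkelbach}.
Our average shortfall has the form of a seller's profit under logit demand, with the action $b$ playing the part of not buying.
The equality case in Remark~\ref{rem:sharp} corresponds to the known optimality of equal markups in that model~\cite{lihuh}.
The recursion $d\mapsto\gamma(d+g)$ is standard in approximate value iteration~\cite{bertsekas}.
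Our contribution is to apply the sign condition at a level that moves with the current error, so that it yields this recursion directly.

\section{Conclusion}
In this work, we reduce the performance guarantee of ICQ to the sign of one sum.
The resulting proof covers arbitrary initial values and both readings of the constant $C$.
It also identifies the exact worst-case error in terms of the odds of an expert action.
Like the original theorem, it concerns the exact tabular operator and does not address sampling or function approximation.

\appendix
\section{Detailed Proof}

\subsection{Proof of Theorem~\ref{thm:error}}\label{app:error}
\begin{proof}
Let $\bm\epsilon$ be the whole error vector.
Equation~\ref{eq:system} gives $\|\bm\epsilon\|_\infty\le\gamma\|\bm\epsilon\|_\infty+\|\bm\epsilon_{\rm b}\|_\infty$, so $\|\bm\epsilon_{\rm u}\|_\infty\le\|\bm\epsilon_{\rm b}\|_\infty/(1-\gamma)$.
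Its first block row gives
$(1-\gamma\|P^\pi_{\rm s,s}\|_\infty)\|\bm\epsilon_{\rm s}\|_\infty\le\gamma\|P^\pi_{\rm s,u}\|_\infty\|\bm\epsilon_{\rm u}\|_\infty$.
Combine the two.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Given functions $U,Q$ and a real number $d$ with $Q\ge U-d$, define the \emph{shortfall}
\begin{equation}\label{eq:x}
x(\tau,a)=\max_{a'}U(\tau,a')-d-Q(\tau,a),
\qquad\text{so that}\qquad x\le\delta_U .
\end{equation}

\begin{lemma}\label{lem}
Let $Q\ge U-d$, $g\ge0$ and $\kappa>0$. Suppose that
\begin{enumerate}
\item[(a)] at each state, some maximizer $b$ of $U(\tau,\cdot)$ or of $Q(\tau,\cdot)$ has $\mu(b\mid\tau)\ge\kappa(1-\mu(b\mid\tau))$;
\item[(b)] $x\le g\,(1+\kappa e^{x/\alpha})$ at every pair.
\end{enumerate}
Then $\TI Q\ge\TB U-\gamma(d+g)$.
\end{lemma}

\begin{proof}
Fix a state and write actions as subscripts.
By Equation~\ref{eq:x}, $x\le0$ at every maximizer of $U$.
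The same holds at every maximizer of $Q$, since these minimize $x$.
Using $x_b\le0$ for the term $a=b$ and (b) for the others, we get
\begin{equation}\label{eq:key}
\sum_a\mu_a\,e^{-x_a/\alpha}(x_a-g)\ \le\ -\mu_b\,g+(1-\mu_b)\,\kappa g\ \le\ 0 .
\end{equation}
As $\pi_Q$ is proportional to $\mu e^{-x/\alpha}$, this says that $\mathbb{E}_{\pi_Q}x\le g$, that is, $\mathbb{E}_{\pi_Q}Q\ge\max_aU_a-(d+g)$.
Average over the next state, multiply by $\gamma$, and add $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) An average is at most a maximum, so $\TI Q\le\TB Q$.
Since $\TB$ is monotone, $Q_k\le U_k\to Q^*$.

\smallskip
(ii) Apply the lemma with $U=Q^*$, $Q=Q_k$, $d=d^*_k:=\max(Q^*-Q_k)$, and
\[
\kappa=C/(m-1),\qquad g=(m-1)B .
\]
Summing $C\mu_a\le\mu_b$ over $a\ne b$ gives (a).
Condition (b) is trivial where $x\le0$.
Elsewhere $0<x\le\delta_{Q^*}\le2Q_{\max}$, and
\[
g(1+\kappa e^{x/\alpha})\ \ge\ B(1+Ce^{x/\alpha})\ \ge\
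\begin{cases}
B(1+C+Cx/\alpha)\ge B(1+C+C/\alpha)\,x\ge x,& x\le1,\\[2pt]
B(1+Ce^{1/\alpha})\ge2Q_{\max}\ge x,& x>1.
\end{cases}
\]
Hence $d^*_{k+1}\le\gamma(d^*_k+g)$, and so $\limsup_k d^*_k\le\gamma g/(1-\gamma)$.

\smallskip
(iii) Apply the lemma with $U=U_k$, $Q=Q_k$, $d=d_k:=\max(U_k-Q_k)$ and $\kappa=p/(1-p)$.
Now every action satisfies the inequality in (a).
First take $g=\alpha\log(1/p)$.
Condition (b) holds because $t\le e^t$ and $1-p\le\log(1/p)$ give
\[
x-g\le\alpha e^{(x-g)/\alpha}=\alpha p\,e^{x/\alpha}\le\kappa g\,e^{x/\alpha}.
\]
Since $d_0=0$, we obtain $d_k\le\gamma g/(1-\gamma)$ for all $k$, that is, $e^{d_k/\alpha}\le pK$.

Next, $Q_k\le U_k$ gives $\delta_{U_k}\le x+d_k$. Therefore
\[
x\ \le\ \delta_{U_k}\ \le\ \Phi_\alpha(U_k)\,e^{\delta_{U_k}/\alpha}\ \le\ pK\,\Phi_\alpha(U_k)\,e^{x/\alpha}.
\]
As $p\le\kappa$, condition (b) also holds with $g=K\Phi_\alpha(U_k)$, and so
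\[
d_{k+1}\le\gamma\big(d_k+K\Phi_\alpha(U_k)\big).
\]
Unrolling this recursion gives the first bound.
Taking upper limits gives the second, because $d_k$ is bounded and $\Phi_\alpha(U_k)\to\Phi_\alpha(Q^*)$.
\end{proof}

\noindent
\textbf{The expression in the original proof.}
This paragraph is not needed for Theorem~\ref{thm:main}.
Suppose that $C$ refers to the greedy actions, and take $U=Q=Q_j$ and $d=0$, so that $x=\delta_{Q_j}$.
The left side of Equation~\ref{eq:key} is then at most $\mu_b(C^{-1}\sum_ax_ae^{-x_a/\alpha}-g)$.
So the loss at that state is at most $C^{-1}e^{-x_*/\alpha}\sum_ax_a$, where $x_*$ is the smallest positive gap there, and the loss is zero if there is no such gap.
Let $\zeta$ be the largest of these bounds over all states and all $j<k$.
Since $\TB$ is a $\gamma$-contraction, $U_k-Q_k\le\gamma(1-\gamma^k)\zeta/(1-\gamma)$, which is the estimate displayed in~\cite{yang}.

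\subsection{Proof of Remark~\ref{rem:sharp}}
\begin{proof}
Apply Lemma~\ref{lem} with $U=Q^*$, $Q=Q_k$ and $d=d_k^*$, taking for $g$ the maximum in Equation~\ref{eq:sharp}.
Condition (a) is assumed, and (b) holds because $x\le\delta_{Q^*}\le D$.
Thus $\limsup_kd^*_k\le\gamma g/(1-\gamma)$.
For equality, choose the maximizing $x$ in Equation~\ref{eq:toy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}
\begin{proof}
The probability distribution $\bm\mu e^{Q/\alpha}/Z$ is proportional to $\prod_i\mu^ie^{w^iQ^i/\alpha}$.
It is therefore the product of the probability distributions $\mu^ie^{w^iQ^i/\alpha}/Z^i$.
Integrating $\log\bm\pi=\sum_i\log\pi^i$ against it gives Equation~\ref{eq:multi}.
\end{proof}

\end{document}
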